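# Smooth Convex Robust M-Estimates of Location Are Asymptotically Inadmissible in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of the Hellinger derivative of a location functional measures both its sensitivity to perturbation and the asymptotic variance with which it can be estimated. This paper asks whether that norm can be reduced at some distributions without being increased at any. Consider the M-functional on $R^d$ defined by a smooth loss which has a minimum, a positive definite Hessian, and bounded derivatives of every positive order. For $d=1$, no weakly continuous differentiable location functional improves on it. For $d\ge2$ there is always one that does: the trace of its asymptotic covariance matrix is no larger at any distribution, and is strictly smaller on an open dense set. The improved functional is translation equivariant and can be taken uniformly close to the original. If the loss is even and real analytic, the two functionals can be made to agree at all centrally symmetric distributions, with a strict gain on an open dense subset of these. No lower bound for the size of the gain is obtained.

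*Key words and phrases.* Location functionals, M-estimates, Hellinger derivative, inadmissibility, Stein phenomenon, asymptotic variance.

## 1. Introduction

Huber (1964) showed that a suitable M-estimator of location has minimax asymptotic variance over a neighbourhood of symmetric distributions. Later optimality results, including those of Collins (1976) and of Fraiman, Yohai and Zamar (2001) for asymmetric contamination, also concern worst cases. They leave open whether an M-estimator can be beaten everywhere at once.

Under symmetry, uniform improvements are known. The normal scores procedure is never less efficient than the mean (Chernoff and Savage (1958)), and Hallin and Paindaveine (2002) proved an analogue for tests under elliptical distributions. Stone's (1975) estimator is efficient at every symmetric density with finite Fisher information. None of these results controls the variance of a one-sample estimator outside the symmetric class.

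Bickel and Lehmann (1975) dispensed with symmetry. They treated different functionals as competing measures of location and compared the accuracy with which each can be estimated. Beran (1977) required only translation equivariance and differentiability in the Hellinger metric. He showed that the norm of the derivative at a density governs both the local robustness of the functional and the best asymptotic variance of a regular estimator. He then constructed functionals that minimize this norm at one prescribed density, without controlling its value elsewhere.

The corresponding global question is the subject of this paper. Given a robust location functional, is there another whose derivative is smaller at some distributions and larger at none?

Formally, let $P*h$ denote the translate by $h$ of a distribution $P$ on $R^d$. A *location functional* is an $R^d$-valued map $U$, defined at all distributions, with $U(P*h)=U(P)+h$. If $U$ has influence function $\dot U_P$, put
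$$R(U,P)=\int|\dot U_P|^2\,dP. \tag{1.1}$$
This is the trace of the asymptotic covariance matrix, and also one quarter of the squared norm of the Hellinger derivative. We say that $U$ *improves on* $T$ if $R(U,P)\le R(T,P)$ for every $P$, with strict inequality for some $P$. In that case $T$ is *asymptotically inadmissible*. As in the two papers just cited, each estimator is centred at its own functional.

Let $T$ be the M-functional of a smooth convex loss satisfying condition (2.1) below. The main result (Theorem 4) is that for every $d\ge2$ there is a location functional $T^*$ with
$$R(T^*,P)\le R(T,P)-\Gamma(P)\qquad\text{for every }P, \tag{1.2}$$
where $\Gamma\ge0$, and $\Gamma>0$ on an open dense set. Nothing is assumed about $P$. The difference $T^*-T$ is a polynomial in finitely many expectations of bounded functions of the residual, and the estimator is simply $T^*$ evaluated at the empirical distribution. For even, real analytic losses, $T^*$ can be chosen to estimate the centre of every symmetric distribution, with a strict gain at an open dense set of them (Theorem 5).

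In dimension one, no weakly continuous differentiable functional improves on $T$. More generally, no coordinate of a coordinatewise M-functional can be improved in that class, even with the help of the other coordinates (Theorem 1). The vector can nevertheless be improved. The mean, in contrast, has no smooth improvement in any dimension (Theorem 2).

This resembles the phenomenon discovered by Stein (1956), with three differences: the improvement is equivariant, it is of first order in the sample size, and it begins in dimension two. The closest earlier ideas are Brown's (1971) theorem that admissible estimators of a normal mean are generalized Bayes, and hence gradients, and the related integrability conditions for second order admissibility in parametric models (DasGupta and Ghosh (1983)). Our proof also exploits a failure of integrability, but on the space of all distributions.

The proof reduces (1.2) to an underdetermined linear differential equation. The idea of solving such an equation by differentiation alone is due to Gromov (1986, Section 2.3.8), whose theorem concerns generic operators on finite dimensional manifolds. Here the operator is prescribed and the space is infinite dimensional. We establish solvability by continuing the problem to signed moment functionals and examining a pole.

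## 2. Differentiable functionals

Throughout, $\rho$ is an infinitely differentiable function on $R^d$ with gradient $\psi$ and Hessian $H$, and

$$\begin{gathered}\rho\text{ attains its minimum},\qquad H(x)\text{ is positive definite for every }x,\\ \text{every partial derivative of }\rho\text{ of order at least one is bounded.}\end{gathered}\tag{2.1}$$

It follows that $\kappa|x|-C\le\rho(x)\le C(1+|x|)$ for some positive $\kappa$ and $C$. The M-functional $T$ is defined by $\int\psi(x-T(P))\,dP(x)=0$. A prime denotes transposition, and $\partial_k$ is the derivative along the vector $k$.

DEFINITION. A functional $U$ is *differentiable* at $P$, with influence function $\dot U_P\in L_2(P)$ of mean zero, if
$$U(Q)-U(P)=2\int\dot U_P\,dP^{1/2}(dQ^{1/2}-dP^{1/2})+o(\|dQ^{1/2}-dP^{1/2}\|).$$

Let $\mathscr A$ be the algebra of functions generated by the constants and the derivatives of $\rho$ of positive order. It has countable dimension, consists of bounded functions, and is closed under differentiation. For $f\in\mathscr A$ define the *residual moment*
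$$\langle f\rangle(P)=\int f(x-T(P))\,dP(x).$$
Thus $\langle1\rangle=1$ and $\langle\psi\rangle=0$. Let $\mathscr R$ be the algebra of polynomials in residual moments. Its members are bounded, translation invariant functionals. Put
$$A=\langle H\rangle,\qquad B=\langle\psi\psi'\rangle,\qquad \Delta=\det A,\qquad\zeta=A^{-1}\psi .$$
Note that $\Delta(P)>0$ for every $P$. Influence functions will be written as functions of the residual $x-T(P)$.

LEMMA 1. (i) *$T$ is well defined. The functional $T$ and all members of $\mathscr R$ are weakly continuous and everywhere differentiable. The influence function of $T$ is $\zeta$, and that of $\langle f\rangle$ is*
$$f-\langle f\rangle-\langle\nabla f\rangle'\zeta. \tag{2.2}$$
*If $U$ is any of these functionals and $P_n$ is the empirical distribution of a sample from $P$, then $U(P_n)-U(P)=\int\dot U_P\,dP_n+o_p(n^{-1/2})$.*

(ii) *If $1,\psi_1,\dots,\psi_d,f_1,\dots,f_k$ are linearly independent, then $\langle f_1\rangle,\dots,\langle f_k\rangle$ are algebraically independent.*

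PROOF. The function $t\mapsto\int[\rho(x-t)-\rho(x)]\,dP$ is strictly convex. Dividing it by $|t|$ and applying Fatou's lemma shows that it tends to infinity. So it has a unique minimizer $T(P)$. If $Q\to P$ weakly, these convex functions converge pointwise, and hence $T(Q)\to T(P)$. Taylor's formula then gives
$$T(Q)-T(P)=(A+o(1))^{-1}\int\psi(x-T(P))\,dQ,$$
$$\langle f\rangle(Q)=\int f(x-T(P))\,dQ-(\langle\nabla f\rangle+o(1))'(T(Q)-T(P)).$$
The integrands are bounded. Differentiability follows from $dQ-dP=2dP^{1/2}(dQ^{1/2}-dP^{1/2})+(dQ^{1/2}-dP^{1/2})^2$, and the expansion at $P_n$ follows from the central limit theorem. The product rule extends both to $\mathscr R$.

For (ii), take $P$ with a positive density and $T(P)=0$. The listed functions have a nonsingular Gram matrix in $L_2(P)$. Let $w$ range over their small linear combinations orthogonal to $1$ and $\psi$. The distributions $(1+w)P$ have $T=0$, and their vectors $(\langle f_1\rangle,\dots,\langle f_k\rangle)$ fill an open set. ∎

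Thus $\mathscr R$ is a polynomial ring, and has unique factorization. Its members can be evaluated at any linear functional $m$ on $\mathscr A$ with $m(1)=1$ and $m(\psi)=0$, by substituting $m(f)$ for $\langle f\rangle$. The functional $m$ need not be positive.

## 3. Functionals that cannot be improved

THEOREM 1. *Suppose that (2.1) holds and $\rho(x)=\sum_i\rho_i(x_i)$, as is automatic when $d=1$. Let $U$ be a real, weakly continuous, everywhere differentiable functional with $U(P*h)=U(P)+h_1$. If $R(U,P)\le R(T_1,P)$ for every finitely supported $P$, then $U-T_1$ is constant.*

PROOF. Let $P$ have finitely many atoms $y_j$, with distinct first coordinates. Let the weights evolve according to
$$dp_j/dt=p_j\,\zeta_1(y_j-T), \tag{3.1}$$
where $T$ and $A$ are evaluated at the current distribution $P_t$. The function $\zeta_1$ is strictly increasing in the first coordinate, and the simplex is compact. Hence the log-odds of any atom against an atom to its left increase at a rate bounded away from zero. So $P_t$ tends to point masses as $t\to\pm\infty$.

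Put $S=U-T_1$. The variance inequality gives $dS(P_t)/dt=\int\dot S\zeta_1\,dP_t\le0$. By equivariance, $S$ has the same value at all point masses. Therefore $S(P)$ equals that value. Distributions of this kind are weakly dense. ∎

For the mean, (1.1) makes sense at finitely supported distributions if the derivative is taken with respect to the weights. The following induction on supports is of the kind used in nonparametric admissibility proofs (Meeden, Ghosh and Vardeman (1985)).

THEOREM 2. *Let $U$ be a location functional on $R^d$ which, on each finite support, is continuously differentiable in the weights over the closed simplex. Suppose that $R(U,P)$ is at most the trace of the covariance matrix of $P$ for every finitely supported $P$. Then, on such distributions, $U$ is the mean plus a constant.*

PROOF. Let $S$ be $U$ minus the mean, normalized to vanish at point masses. Assume that $S$ vanishes at distributions with fewer atoms than $P$. Let $\Pi$ be the span of the differences of the atoms of $P$. For $\eta\in\Pi$ put $dP_\eta\propto e^{\eta'x}dP$, and let $S^\Pi$ be the orthogonal projection of $S$ on $\Pi$. The hypothesis says that
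$$\operatorname{div}_\eta S^\Pi(P_\eta)\le-\tfrac12R(S,P_\eta).$$
The smallest weight of $P_\eta$ is exponentially small in $|\eta|$. By the induction hypothesis, so is $S(P_\eta)$. The divergence theorem gives $\int_\Pi R(S,P_\eta)\,d\eta=0$. Thus $S(P_\eta)$ is constant, and the constant is zero. ∎

REMARK. Two-point distributions suggest why Theorem 1 might fail for the whole vector. With weights $p$ and $1-p$, we have $R(T,P)=p(1-p)|dT/dp|^2$. If $T$ traces a curved arc as $p$ varies, then traversing the chord at proportional speed lowers the variance. The difficulty is to make such a change coherently at all distributions. The change must also work for spherical losses, whose arcs are already straight.

## 4. A singular moment functional

From now on $d\ge2$. The matrix $A$ is nonsingular at every distribution, but it can be singular at a signed functional $m$. This section finds such an $m$ at which several other quantities do not vanish.

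We use one fact from Fourier analysis. *A bounded continuous function whose spectrum lies in the hyperplane $c^\perp$ is constant along $c$.* Indeed, convolving it along $c$ with a Schwartz function whose transform vanishes near zero gives zero. Its restriction to any line parallel to $c$ is therefore a bounded polynomial.

For a unit vector $\omega$, write
$$\varphi=\partial_\omega\rho,\qquad u=\nabla\varphi=H\omega,\qquad u_k=k'u .$$
In particular $u_\omega>0$.

LEMMA 2. *If $u_k\not\equiv0$, then neither $\partial_\omega u_k$ nor $u_\omega u_k$ is a linear combination of the components of $u$.*

PROOF. Suppose that $\partial_\omega\partial_k\varphi=\partial_c\varphi$. The imaginary part of the symbol of this equation shows that $c'\xi=0$ on the spectrum of $\varphi$. Hence $\partial_c\varphi=0$, and so $\partial_\omega^2(\partial_k\rho)=0$. Since $\partial_k\rho$ is bounded, it is constant along $\omega$. This means $u_k\equiv0$.

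Suppose next that $u_\omega u_k=u_c$. Differentiating, and using that $u$ is a gradient, we get $(u_k\partial_\omega+u_\omega\partial_k-\partial_c)u=0$. So $u$ is constant along each integral curve of the bounded field $u_k\omega+u_\omega k-c$. Along such a curve, $\varphi$ changes at the constant rate $2u_\omega u_k-u_c=u_\omega u_k$. As $\varphi$ is bounded, the rate is zero. Again $u_k\equiv0$. ∎

LEMMA 3. *There exist a unit vector $\omega$ and a linear functional $m$ on $\mathscr A$, with $m(1)=1$ and $m(\psi)=0$, at which the following hold.*

(a) *$A$ has rank $d-1$ and $A\omega=0$.*

(b) *$B$ is nonsingular and $\omega'B\omega\ne0$.*

(c) *The vector $q=m(\partial_\omega u)$ satisfies $\omega'q\neq0$.*

(d) *$q$ is not a multiple of $B\omega$.*

(e) *The vector $r=m(u_\omega u)-m(u\psi')B^{-1}m(\psi u_\omega)$ is not a multiple of $B\omega$.*

PROOF. *Choice of $\omega$.* The spectrum of the tempered distribution $\rho$ spans $R^d$. For if it lay in $k^\perp$ with $k\neq0$, the bounded function $\partial_k\rho$ would be constant along $k$, contrary to (2.1). Choose a basis $\xi_1,\dots,\xi_d$ in the spectrum, and a unit vector $\omega$ orthogonal to $\xi_2,\dots,\xi_d$.

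If a symmetric matrix $C$ satisfies $\operatorname{tr}(CH)\equiv0$, then $\xi'C\xi=0$ on the spectrum. Hence each $\xi_j\xi_j'$ lies in the span of the matrices $H(x)$. So some linear combination $\nu_0$ of point evaluations has
$$\nu_0(H)=\sum_{j\ge2}\xi_j\xi_j' . \tag{4.1}$$

*Functionals at infinity.* For $|y|<\kappa$, let $Q_{s,y}$ have density proportional to $\exp\{-s(\rho(x)-y'x)\}$. Let $\mu_y$ be a pointwise limit of $Q_{s,y}$ on $\mathscr A$ along a sequence $s\downarrow0$. Integration by parts gives $\int\nabla f\,dQ_{s,y}=s\int f\,(\psi-y)\,dQ_{s,y}$. Consequently $\mu_y(\psi)=y$ and $\mu_y(\nabla f)=0$ for all $f\in\mathscr A$.

In particular $\mu_y(\operatorname{tr}H)=0$. Since $\mu_y$ is positive and $|H_{ij}|\le\operatorname{tr}H$,
$$\mu_y(fH_{ij})=0,\qquad \mu_y(f\,\partial_kH_{ij})=-\mu_y(H_{ij}\,\partial_kf)=0\qquad(f\in\mathscr A). \tag{4.2}$$
The matrix $\mu_0(\psi\psi')$ is positive definite. To see this, note that $\int(s\,l'x)(l'\psi)\,dQ_{s,0}=1$ for every unit vector $l$. The linear bounds on $\rho$ keep $\int|sx|^2dQ_{s,0}$ bounded, and the Cauchy–Schwarz inequality applies.

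We claim that there are a functional $\mu$ satisfying (4.2) and a vector $k$ such that
$$\mu(\psi)=0,\qquad B_\mu=\mu(\psi\psi')\text{ is positive definite},\qquad k'B_\mu\omega=0,\qquad u_k\not\equiv0. \tag{4.3}$$
The choice $\mu=\mu_0$ works unless $\partial_l\partial_\omega\rho\equiv0$ for all $l$ in the hyperplane $\Pi=(B_{\mu_0}\omega)^\perp$, which does not contain $\omega$.

In that case $\rho(t\omega+x)$, for $x\in\Pi$, is the sum of a function of $t$ and a function of $x$. So $\varphi$ is independent of $(\partial_l\rho)_{l\in\Pi}$ under every $Q_{s,0}$. Fix a nonzero $l\in\Pi$ and put $\mu(f)=\mu_0(f\,(1+\varepsilon\varphi\,\partial_l\rho))$, with $\varepsilon>0$ small. Then (4.2) holds and $B_\mu$ is positive definite. By independence, $\mu(\psi)=0$ and
$$l'B_\mu\omega=\varepsilon\,\mu_0(\varphi^2)\,\mu_0((\partial_l\rho)^2)\ne0 .$$
Hence $k=\omega-\beta l$ satisfies $k'B_\mu\omega=0$ for a suitable $\beta$, and $u_k=u_\omega>0$. This proves the claim.

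*Choice of $m$.* Work in the vector space of functionals with $m(\psi)=0$ and $m(u)=0$. On it $A\omega=0$. Each of (a)–(e), and also the condition $m(1)\ne0$, is the nonvanishing of a homogeneous polynomial in $m$. (In (e), first multiply $r$ by $\det B$.) It suffices to show that none of these polynomials is identically zero. Their product is then nonzero at some $m$, which can be rescaled.

Any $\nu$ with $\nu(u)=0$ can be moved into this space by adding a linear combination of the $\mu_y$. By (4.2), this does not change $\nu(fH_{ij})$ or $\nu(\partial_kH_{ij})$.

Condition (a) now follows from (4.1), and (b) holds at $\mu$. For (c), Lemma 2 provides $\nu$ with $\nu(u)=0$ and $\nu(\partial_\omega u_\omega)\ne0$.

For (d), Lemma 2 provides $\nu$ in the space with $\nu(\partial_\omega u_k)\ne0$. Take $m=\nu+s\mu$ and let $s\to\infty$. The vector $q$ stays fixed, with $k'q\ne0$. Meanwhile $B\omega/s$ tends to $B_\mu\omega$, a nonzero vector orthogonal to $k$. So (d) holds for large $s$.

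For (e), choose $\nu$ with $\nu(u_\omega u_k)\ne0$ instead. Then $B^{-1}\to0$ and $r\to\nu(u_\omega u)$, and the same argument applies. ∎

## 5. A divergence identity

For $F\in\mathscr R[1/\Delta]$ let $L_iF=\langle\dot F\zeta_i\rangle$. This is the asymptotic covariance of $F$ with $T_i$. If $S=(S_1,\dots,S_d)$ has components in $\mathscr R$, then $T+\lambda S$ is a location functional and
$$R(T+\lambda S,P)=R(T,P)+2\lambda\sum_iL_iS_i+\lambda^2R(S,P). \tag{5.1}$$
We want to prescribe the middle term.

By (2.2), each $L_i$ is a derivation of $\mathscr R[1/\Delta]$, and $\Delta^2L_i$ preserves $\mathscr R$. Let $\mathscr I$ be the set of $c\in\mathscr R[1/\Delta]$ for which there is an identity
$$cF=\sum_{i=1}^dL_i(M_iF)\qquad\text{for all }F\in\mathscr R[1/\Delta]. \tag{5.2}$$
Here the $M_i$ belong to the ring of operators generated by $L_1,\dots,L_d$ and multiplication by members of $\mathscr R[1/\Delta]$. The set $\mathscr I$ is an ideal. It is closed under each $L_j$, because multiplication by $L_jc$ is the operator $L_j\circ c-c\circ L_j$. The aim of this section is to show that $\mathscr I\ne\{0\}$.

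Let $\mathscr K$ be the field of fractions of $\mathscr R$. An element of $\mathscr K\otimes\mathscr A$ is a finite sum $\sum a_\alpha f_\alpha(x)$ with coefficients in $\mathscr K$. Extend $\langle\cdot\rangle$ and $\nabla$ linearly over $\mathscr K$. For $v\in\mathscr K\otimes\mathscr A$ put
$$v^\circ=v-\langle v\rangle,\qquad t(v)=A^{-1}\langle\psi v\rangle .$$
Let $L_v$ be the derivation of $\mathscr K$ determined by
$$L_v\langle f\rangle=\langle fv^\circ\rangle-\langle\nabla f\rangle'\,t(v)\qquad(f\in\mathscr A). \tag{5.3}$$
The right side is linear in $f$ and vanishes for $f=1$ and $f=\psi_i$, so $L_v$ is well defined by Lemma 1. It is differentiation along the score $v$, and $t(v)$ is the resulting velocity of $T$. In particular $L_i=L_{\zeta_i}$.

Define a derivation of $\mathscr K\otimes\mathscr A$ by $D_vw=L_vw-t(v)'\nabla w$, where $L_v$ acts on the coefficients of $w$. Put
$$[v,w]=D_vw-D_wv. \tag{5.4}$$

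LEMMA 4. $L_vL_w-L_wL_v=L_{[v,w]}$ *and* $t([v,w])=L_vt(w)-L_wt(v)$.

PROOF. By the product rule, $L_v\langle f\rangle=\langle D_vf+fv^\circ\rangle$ for all $f\in\mathscr K\otimes\mathscr A$. Apply this twice, and put $s=L_vt(w)-L_wt(v)$. For $f\in\mathscr A$ the symmetric terms cancel, leaving
$$(L_vL_w-L_wL_v)\langle f\rangle=\langle f\,(D_vw^\circ-D_wv^\circ)\rangle-\langle\nabla f\rangle's .$$
The factor $D_vw^\circ-D_wv^\circ$ differs from $[v,w]$ by an element of $\mathscr K$. Taking $f=1$ shows that it equals $[v,w]^\circ$. Taking $f=\psi_i$ then shows that $s=t([v,w])$. ∎

THEOREM 3. *If (2.1) holds and $d\ge2$, then $\mathscr I\ne\{0\}$.*

PROOF. Let $\mathscr D$ be the ring of operators on $\mathscr K$ generated by the $L_i$ and all multiplications. Let $\mathscr J=\sum_iL_i\mathscr D$, a right ideal.

It suffices to show that $\mathscr J$ contains multiplication by a nonzero element. Indeed, the rule $a\circ L_i=L_i\circ a-(L_ia)$ lets us write each member of $\mathscr D$ with its coefficients on the right. Multiplying on the right by a common denominator then gives (5.2). Suppose, for a contradiction, that $\mathscr J\cap\mathscr K=\{0\}$.

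*Step 1: a divergence.* Let $\mathscr M$ be the set of $v\in\mathscr K\otimes\mathscr A$ such that $L_v+b\in\mathscr J$ for some $b\in\mathscr K$. By our supposition $b$ is unique. Call it $\operatorname{div}v$. The ideal $\mathscr J$ is closed under sums, right multiplication and commutators. Hence $\mathscr M$ is a vector space over $\mathscr K$, closed under (5.4). The map $\operatorname{div}$ is additive, and
$$\operatorname{div}(av)=a\operatorname{div}v+L_va,\qquad \operatorname{div}[v,w]=L_v\operatorname{div}w-L_w\operatorname{div}v. \tag{5.5}$$
Moreover $\zeta_i\in\mathscr M$ and $\operatorname{div}\zeta_i=0$.

*Step 2: three evaluations.* Take $m$ and $\omega$ from Lemma 3. Members of $\mathscr R_0=\mathscr R[1/\det B]$ can be evaluated at $m$. The adjugate $A^\sharp$ of $A$ equals $\gamma\omega\omega'$ at $m$, with $\gamma\ne0$.

For $z\in R^d$ put
$$v_z=z'AB^{-1}\psi=\sum_i(AB^{-1}Az)_i\,\zeta_i\in\mathscr M .$$
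Then $t(v_z)=z$, so $L_{v_z}$ preserves $\mathscr R_0$. Write $k(z)$ for the value of $B^{-1}Az$ at $m$. As $z$ varies, $k(z)$ fills the hyperplane orthogonal to $B\omega$.

The coefficients of $v_\omega$ vanish at $m$. So by (5.3), $L_{v_\omega}\langle f\rangle$ takes the value $-m(\partial_\omega f)$ there. Since $L_v\Delta=\operatorname{tr}(A^\sharp L_vA)$, condition (c) gives
$$(L_{v_\omega}\Delta)(m)=-\gamma\,\omega'q\ne0. \tag{5.6}$$

Next, $L_i=\sum_j(A^{-1}BA^{-1})_{ij}L_{v_{e_j}}$, where the $e_j$ are the coordinate vectors. By (5.5),
$$\Delta^2\operatorname{div}v_z=\sum_{i,j}(A^\sharp BA^\sharp)_{ij}\,L_{v_{e_j}}(AB^{-1}Az)_i\ \in\ \mathscr R_0 .$$
At $m$ this equals $\gamma^2(\omega'B\omega)\,L_{v_\omega}(\omega'AB^{-1}Az)$. The factor $\omega'A$ vanishes at $m$, so only its derivative contributes. Therefore
$$(\Delta^2\operatorname{div}v_z)(m)=-\gamma^2(\omega'B\omega)\,q'k(z). \tag{5.7}$$
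This is zero for $z=\omega$. By (b) and (d), it is nonzero for some $z$.

Finally, let $E_j$ be the finite dimensional span of the derivatives of $\rho$ of orders $1,\dots,j$. Consider $w=[v_\omega,v_z]$, which belongs to $\mathscr M$ and to $\mathscr R_0\otimes E_2$. Lemma 4 gives $t(w)=0$, that is, $\langle\psi w\rangle=0$. By (5.4), at $m$ the function $w$ is $-u_{k(z)}$ plus a linear combination of the $\psi_i$. The relation $m(\psi w)=0$ determines that combination:
$$w=-u_{k(z)}+\psi'B^{-1}m(\psi u_{k(z)})\qquad\text{at }m.$$
Since $m(u_\omega)=0$, formula (5.3) gives
$$(L_w\Delta)(m)=\gamma\,m(u_\omega w)=-\gamma\,r'k(z). \tag{5.8}$$
By (e) we may fix $w$ so that (5.8) is nonzero.

*Step 3: poles.* By (5.6), exactly one irreducible factor of $\Delta$ vanishes at $m$, and it has multiplicity one. Let $\mathscr O\subset\mathscr K$ consist of the fractions whose denominators are not divisible by that factor. This is a discrete valuation ring, with maximal ideal $\Delta\mathscr O$, and it contains $\mathscr R_0$. A member of $\mathscr R_0$ that is nonzero at $m$ is a unit of $\mathscr O$. We say that $a$ has a *pole of order $j$* if $\Delta^ja$ is a unit.

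Let
$$\mathscr N=\{v\in\mathscr M\cap(\mathscr O\otimes E_3):\ t(v)\in\mathscr O^d\}.$$
For $v\in\mathscr N$, the derivation $L_v$ preserves $\mathscr O$. As a submodule of a free module of finite rank over $\mathscr O$, the set $\mathscr N$ is finitely generated.

Put $W=w/L_w\Delta$. Then
$$W\in\mathscr N\cap(\mathscr O\otimes E_2),\qquad t(W)=0,\qquad L_W\Delta=1 .$$
We have $[W,v]\in\mathscr N$ for every $v\in\mathscr N$. Indeed, $D_W$ acts only on coefficients, $D_vW$ lies in $\mathscr O\otimes E_3$, and $t([W,v])=L_Wt(v)$.

For $a\in\mathscr O$ and $j\ge1$,
$$L_W(a\Delta^{-j})+ja\Delta^{-j-1}\in\Delta^{-j}\mathscr O. \tag{5.9}$$
By removing leading poles one at a time, we can therefore find $G\in\mathscr K$ such that $\operatorname{div}W-L_WG\in\Delta^{-1}\mathscr O$. Define $\operatorname{div}_Gv=\operatorname{div}v-L_vG$. This map also obeys (5.5). By the first rule in (5.5) and finite generation, the poles of $\operatorname{div}_G$ on $\mathscr N$ have bounded order.

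Let $v\in\mathscr N$ satisfy $L_v\Delta=0$, and suppose that $\operatorname{div}_Gv$ has a pole of order $j\ge1$. Then $[W,v]\in\mathscr N$ and $L_{[W,v]}\Delta=0$. Moreover
$$\operatorname{div}_G[W,v]=L_W\operatorname{div}_Gv-L_v\operatorname{div}_GW .$$
The first term on the right has a pole of order $j+1\geq2$, by (5.9). The second lies in $\Delta^{-1}\mathscr O$, because $L_v\Delta=0$. So $\operatorname{div}_G[W,v]$ has a pole of order $j+1$. Iteration gives poles of unbounded order, which is impossible. Hence $\operatorname{div}_Gv\in\mathscr O$.

Applying this to $v-(L_v\Delta)W$, we obtain
$$\operatorname{div}v-L_vG\in\Delta^{-1}\mathscr O\qquad\text{for every }v\in\mathscr N. \tag{5.10}$$

*Step 4: the contradiction.* Every $v_z$ lies in $\mathscr N$. If $G$ had a pole of order $j\ge2$, then $L_{v_\omega}G$ would have a pole of order $j+1\ge3$, by (5.6). This is incompatible with (5.10), since $\operatorname{div}v_\omega\in\Delta^{-2}\mathscr O$. So $G=a/\Delta$ with $a\in\mathscr O$. Now (5.10) yields
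$$\Delta^2\operatorname{div}v_z\equiv-a\,L_{v_z}\Delta\pmod{\Delta\mathscr O}\qquad(z\in R^d).$$
Eliminating $a$ shows that
$$(\Delta^2\operatorname{div}v_z)(L_{v_\omega}\Delta)-(\Delta^2\operatorname{div}v_\omega)(L_{v_z}\Delta)\in\Delta\mathscr O .$$
But this expression belongs to $\mathscr R_0$. By (5.6) and (5.7), it is nonzero at $m$ for some $z$, and is then a unit of $\mathscr O$. This is the desired contradiction. ∎

## 6. Improved location estimators

Let $\mathscr G$ be the compact group of orthogonal matrices $O$ with $\rho(Ox)\equiv\rho(x)$. The functional $T$ is equivariant under $\mathscr G$.

THEOREM 4. *Suppose that (2.1) holds, $d\ge2$ and $\eta>0$. There exist a location functional $T^*$, with $T^*-T\in\mathscr R^d$, and a nonnegative $\Gamma\in\mathscr R$, with the following properties.*

(i) *$R(T^*,P)\le R(T,P)-\Gamma(P)$ for every distribution $P$ on $R^d$.*

(ii) *The set $\{\Gamma>0\}$ is weakly open. It is dense in the Hellinger metric, both among all distributions and among those with densities.*

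(iii) *$T^*$ is weakly continuous, everywhere differentiable, and equivariant under $\mathscr G$. For all $P$ and $x$,*
$$|T^*(P)-T(P)|\le\eta,\qquad|\dot T^*_P(x)-\dot T_P(x)|\le\eta .$$

(iv) *For every $P$, the limiting distribution of $n^{1/2}[T^*(P_n)-T^*(P)]$ is normal, with mean zero and covariance matrix of trace $R(T^*,P)$.*

PROOF. By Theorem 3 there is a nonzero $c\in\mathscr I$. After multiplying by a power of $\Delta$, which does not change its zero set, we may assume that $c\in\Delta\mathscr R$. Let the $M_i$ be as in (5.2), and put
$$S_i=-M_i(c^{2N-1}),\qquad\text{so that}\qquad\sum_iL_iS_i=-c^{2N}. \tag{6.1}$$

Each $L_j$ maps $c^k\mathscr R$ into $c^{k-3}\mathscr R$, and multiplication by $1/\Delta$ maps it into $c^{k-1}\mathscr R$. Hence $S_i\in c^{2N-l}\mathscr R$, for an integer $l$ that does not depend on $N$. Choose $N$ so large that $S_i\in c^{N+2}\mathscr R$.

By (2.2), every $F\in\mathscr R$ satisfies $|\dot F|\le C_F/\Delta$, uniformly in $P$ and $x$. The functional $c/\Delta$ is bounded. The product rule therefore gives a constant $C$ such that
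$$|\dot S_P(x)|\le C\,|c(P)|^N\qquad\text{for all }P\text{ and }x. \tag{6.2}$$
For $0<\lambda\le C^{-2}$, relations (5.1), (6.1) and (6.2) give
$$R(T+\lambda S,P)\le R(T,P)-\lambda\,c(P)^{2N}\qquad\text{for every }P. \tag{6.3}$$

Write $OP$ for the image of $P$ under $O$. Averaging over Haar measure on $\mathscr G$, define
$$T^*(P)=T(P)+\lambda\int O'S(OP)\,dO,\qquad\Gamma(P)=\lambda\int c(OP)^{2N}dO .$$
The derivatives of $\rho$ of each order transform linearly under $\mathscr G$, so these averages are again polynomials in residual moments. Since $R$ is convex in its first argument, (6.3) implies (i). Lemma 1 gives (iv). Together with (6.2), it gives (iii) when $\lambda$ is small.

By continuity in $O$, we have $\Gamma(P)>0$ whenever $c(P)\ne0$. Thus $\{\Gamma>0\}$ is nonempty and weakly open, and so contains a distribution $Q$ with a density. Given any $P$, translate $Q$ so that $T(Q)=T(P)$. Then $T$ is constant along the mixtures $(1-s)P+sQ$. Hence $\Gamma$ is a polynomial in $s$ along them, and it is nonzero at $s=1$. It is therefore positive for all small $s>0$. This proves (ii). ∎

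If $\rho$ is even, then $-I\in\mathscr G$. Both $T$ and $T^*$ then equal the centre of any centrally symmetric distribution. The next theorem shows that the gain persists at such distributions, where the two estimators have the same target.

THEOREM 5. *Suppose, in addition, that $\rho$ is even and real analytic. Then $T^*$ and $\Gamma$ in Theorem 4 can be chosen so that $\Gamma>0$ on a relatively weakly open, Hellinger dense subset of the centrally symmetric distributions.*

PROOF. It suffices to find a member of $\mathscr I$ that is nonzero at one symmetric distribution. We can then use it in the preceding proof, taking $Q$ symmetric in the mixture argument.

Suppose instead that every member of $\mathscr I$ vanishes at all symmetric distributions, and let $c\in\mathscr I$. On a finite support, the flow (3.1) is analytic, and $(d/dt)^jc(P_t)=(L_1^jc)(P_t)$. Since $L_1^jc\in\mathscr I$, the functional $c$ vanishes along every trajectory that starts at a symmetric distribution.

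Fix a small $\varepsilon>0$, and let $y_1,\dots,y_k$ lie within $\varepsilon/4$ of $\varepsilon e_1$. Consider distributions on the points $0,y_1,\dots,y_k$ and their reflections under $x\mapsto-\varepsilon e_1-x$. We have
$$\zeta(y-T)-\zeta(-T)=A^{-1}\Big(\int_0^1H(sy-T)\,ds\Big)y .$$
As $\varepsilon\to0$, the matrix multiplying $y$ tends to the identity, uniformly over these distributions and their atoms $y$, and uniformly in $k$. Hence, under (3.1), the log-odds of each $y_j$ against $0$ increase at rate at least $\varepsilon/2$. Those of each reflected point decrease at rate at least $\varepsilon/2$.

For $\ell\in R^k$, start from the symmetric distribution with weights proportional to $1$ at $0$ and its reflection, and to $e^{\ell_j}$ at $y_j$ and its reflection. Let $\Phi_t(\ell)$ be the vector of log-odds of the $y_j$ at time $t$. The map $\Phi_t(\ell)-\ell$ is continuous and bounded, so $\Phi_t$ is onto, by Brouwer's theorem.

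Given $\ell^*$ and $t>0$, choose $\ell$ with $\Phi_t(\ell)=\ell^*$. Then $\ell_j\le\ell_j^*$, so the reflected points have total mass $O(e^{-\varepsilon t/2})$ at time $t$. Letting $t\to\infty$ shows that $c$ vanishes at the distribution on $0,y_1,\dots,y_k$ with log-odds $\ell^*$.

Now $c$ is translation invariant, and is analytic in the weights and positions of $k+1$ atoms. We have shown that it vanishes on an open set of these parameters. So it vanishes at all finitely supported distributions, and by weak continuity everywhere. Thus $\mathscr I=\{0\}$, contrary to Theorem 3. ∎

REMARKS. The trace may be replaced by $\operatorname{tr}(\Lambda\,\mathrm{Cov})$ for any fixed positive definite $\Lambda$. Use $\Lambda^{-1}S$ in place of $S$, and average only over the members of $\mathscr G$ that preserve $\Lambda$.

Since $|T^*-T|\le\eta$ at all distributions, the two estimators have the same breakdown point, and their maximum biases over any neighbourhood differ by at most $\eta$. There is no conflict with the convolution theorem of Beran (1977), which concerns estimation of a fixed functional. If two independent samples differ by a shift, the difference of their location estimates is consistent for the shift whichever functional is used. In that problem Theorem 4 compares estimators of the same parameter at every $P$.

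The gain cannot be positive everywhere. At a density proportional to $e^{-s\rho}$, the functional $T$ already attains the information bound. We have not determined the zero set of $\Gamma$, and do not know whether there is a strict gain at a given normal distribution. Nor do we have a useful lower bound for its size. The theorems do not cover nonsmooth losses, such as Huber's or those of medians, or estimators with an estimated scale.

EXAMPLE. The losses $\rho(x)=(1+|x|^2)^{1/2}$ and $\rho(x)=\sum_i\log\cosh x_i$ are even, are real analytic, and satisfy (2.1). The first defines a smoothed spatial median. For $d\ge2$ it is improved by an orthogonally equivariant estimator.

The second applies the logistic maximum likelihood estimator to each coordinate. By Theorem 1, every differentiable, weakly continuous, equivariant competitor for one coordinate is either that coordinate plus a constant, or has larger asymptotic variance at some distribution. By Theorems 4 and 5, the sum of the variances can nevertheless be lowered at an open dense set of distributions, including symmetric ones, without being raised at any.
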